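\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{(H)}
\numberwithin{equation}{section}

\title{Global rapid boundary stabilization of 1D parabolic equations\\ with monotone convection: the optimal uniform cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a 1D convection--reaction--diffusion equation controlled through the flux at one endpoint. The convection speed is bounded from below but may grow arbitrarily fast. The derivative of the reaction term is bounded from above, and is bounded from below in terms of that speed. Given a trajectory and a rate $\delta\ge1$, we construct a continuous sampled-data feedback under which every bounded initial state converges to the trajectory at rate $\delta$, with overshoot $e^{C\delta^{3/4}}$ in $L^1$. The trajectory is reached at time $T=\delta^{-1/4}$, at cost $e^{C/T^3}$. The constant $C$ depends only on the diffusion coefficient and on the one-sided bounds. The exponents $3/4$ and $3$ are optimal among estimates that are uniform over nondecreasing fluxes and their trajectories. The main tool is a boundary observability inequality whose constant is independent of any upper bound on the drift.
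\end{abstract}

\section{Introduction}
\subsection{Motivation}
Rapid stabilization asks for a feedback such that $\|y(t)\|\le Me^{-\delta t}\|y(0)\|$, where the rate $\delta$ is prescribed. For the linear heat equation one can take $M=e^{C\sqrt\delta}$ (see \cite{CN,X}). For nonlinear equations a standard tool is modal decomposition (e.g., \cite{CT,KF}), which gives global results under a suitable linear growth bound.

Xiao and Zhang \cite{XZ} used this method to prove local rapid stabilization for a class of superlinear terms that includes convection. For the Burgers equation, and for the Allen--Cahn equation with a stable origin, they deduced a global statement by leaving the control off until the state is small. The waiting time and the constant then depend on the initial state. Xiang, Xiao and Zhang \cite{XXZ} quantified the local result for the Allen--Cahn equation, with $M=e^{C\sqrt\delta\ln\delta}$ on a ball of radius $1/M$. This raises the question whether superlinear convection can be stabilized from one endpoint with no smallness, no waiting, and a constant $M$ independent of the state.

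For the Burgers equation waiting is unavoidable \cite{FG,GI}, and the small-time results \cite{Mar,CX,R} for it and its generalizations use an additional interior force. Linearization leads to a drift $b(t,x)$ that is large when the state is large. Carleman estimates bound the cost by a quantity exponential in $\|b\|_{L^\infty}^2$, which restricts fixed-point arguments to speeds of logarithmic growth (see \cite{DFGZ}, and also \cite{AB}). The results on vanishing viscosity \cite{CG,GG,Le,KL} show that a large drift can help when it flushes the whole interval. However, the drift generated by a controlled solution may be huge at some places and times and vanish at others. For the cubic heat equation without convection, L\"u and Wang \cite{LW} recently proved small-time global controllability by a nodal argument, with bounds that depend on the data.

We show that, when the control acts at the inflow end, only a lower bound on the drift matters. This yields global rapid stabilization with constants independent of the size of the convection. We also determine the order of these constants, which differs from that of the heat equation.

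\subsection{Main result}
We study the control system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_t y+\partial_xF(y)=\partial_x(a(x)\partial_x y)+g(x,y)&\text{in }\mathbb R^+\times(0,1),\\[1mm]
F(y(t,0))-a(0)\partial_xy(t,0)=u(t),\quad y(t,1)=0&\text{for }t\in\mathbb R^+,\\[1mm]
y(0,x)=y_0(x)&\text{for }x\in(0,1),
\end{array}\right.
\end{equation}
where $a\in C^2([0,1])$ is positive. The control $u$ is the total incoming flux; see Remark \ref{dir} for Dirichlet controls.

\begin{assumption}
$F\in C^1(\mathbb R)$, the functions $g(x,s)$ and $\partial_sg(x,s)$ are continuous, and $F(0)=g(x,0)=0$. There is $L\ge1$ such that
\[
F'(s)\ge-L,\qquad -L\bigl(1+F'(s)^+\bigr)\le\partial_sg(x,s)\le L,\qquad\forall (x,s)\in[0,1]\times\mathbb R.
\]
\end{assumption}

No upper bound is imposed on $F'$. A \emph{trajectory} is a pair $(\hat y,\hat u)$ solving \eqref{sys} with $\hat y(0)\in L^\infty(0,1)$ and $\hat u\in L^\infty_{\rm loc}([0,\infty))$. We write $\|\cdot\|_r$ for the norm of $L^r(0,1)$.

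\begin{theorem}\label{main}
Assume (H). There is $C>0$, depending only on $a$ and $L$, with the following property. Let $(\hat y,\hat u)$ be a trajectory, let $\delta\ge1$, and set
\[
T=\delta^{-1/4},\qquad M=e^{C\delta^{3/4}}=e^{C/T^3}.
\]
There are continuous maps $\mathcal K_n:L^\infty(0,1)\to L^\infty(0,T)$, $n\ge0$, such that for every $y_0\in L^\infty(0,1)$ the system \eqref{sys} with
\begin{equation}\label{fb}
u(t)=\hat u(t)+\mathcal K_n(y(nT))(t-nT),\qquad nT<t<(n+1)T,
\end{equation}
has a unique solution, and
\begin{gather}
\|y(t)-\hat y(t)\|_1+|u(t)-\hat u(t)|\le Me^{-\delta t}\|y_0-\hat y(0)\|_1\quad\text{for a.e. }t>0,\label{decay}\\
y(T)=\hat y(T),\qquad\|u-\hat u\|_{L^\infty(0,T)}\le M\|y_0-\hat y(0)\|_1.\label{exact}
\end{gather}
If $(\hat y,\hat u)=(0,0)$, then $\mathcal K_n$ is independent of $n$ and, in addition,
\begin{equation}\label{sup}
\|y(t)\|_\infty\le Me^{-\delta t}\|y_0\|_\infty,\qquad\forall t>0.
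\end{equation}
\end{theorem}

The exponents in \eqref{decay} and \eqref{exact} cannot be lowered.

\begin{theorem}\label{sharp}
Let $a\equiv1$ and $g\equiv0$. There are $c>0$ and $\delta_0\ge1$ such that for each $\delta\ge\delta_0$, with $T=\delta^{-1/4}$, there exist a smooth, bounded, nondecreasing $F$ with $F(0)=0$ and a trajectory $(\hat y,\hat u)$ with the following property. If $M$ is a constant such that every $y_0\in L^\infty(0,1)$ admits a control, in feedback form or not, satisfying \eqref{decay} or \eqref{exact}, then
\[
M\ge e^{c\delta^{3/4}}=e^{c/T^3}.
\]
\end{theorem}

Theorem \ref{main} rests on a linear estimate. We call $b,q\in L^\infty((0,T)\times(0,1))$ \emph{admissible} if $b\ge-L$ and $-L(1+b^+)\le q\le L$ almost everywhere.

\begin{theorem}\label{obs}
There is $C_0=C_0(a,L)$ such that, for all $T\in(0,1]$ and all admissible $b,q$, every solution of
\begin{equation}\label{adj}
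-\partial_t\varphi=\partial_x(a\partial_x\varphi)+b\,\partial_x\varphi+q\varphi,\qquad\partial_x\varphi(t,0)=\varphi(t,1)=0,
\end{equation}
with $\varphi(T)\in L^2(0,1)$ satisfies
\begin{equation}\label{obsineq}
\|\varphi(0)\|_\infty\le e^{C_0/T^3}\int_0^T|\varphi(t,0)|\,dt.
\end{equation}
\end{theorem}

\begin{remark}\label{dir}
For the zero trajectory, the trace $y(\cdot,0)$ on each period is a continuous function of the sampled state, and it obeys the bound \eqref{sup}. Imposing this trace as a Dirichlet datum produces the same solution. Hence $y(T)=0$ and \eqref{sup} are also achieved by the Dirichlet actuation used in \cite{XZ}.
\end{remark}

\begin{remark}
The maps $\mathcal K_n$ depend on the equation and on the trajectory. Unlike the law in \cite{XZ}, they are nonlinear, use the whole sampled state, and are not explicit. They tolerate measurement errors: if $\tilde y$ is used in place of $y(nT)$, then by \eqref{L1} below the $L^1$ error at time $(n+1)T$ is at most $e^L\|\tilde y-y(nT)\|_1$.
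\end{remark}

\begin{remark}
In Theorem \ref{sharp} the flux and the trajectory depend on $\delta$. We do not claim optimality for one fixed flux, or for the zero trajectory alone.
\end{remark}

The proof of Theorem \ref{obs} follows the Lebeau--Robbiano scheme \cite{LR} in the telescoping form of Miller \cite{Mi}. For bounded time-dependent potentials, Zhu \cite{Z} replaced eigenspaces by moving subspaces. We replace them by the heights at which the solution alternates in sign. The monotonicity of these heights is a form of Sturm's principle (see \cite{Mat}). Lemma \ref{diss} is suggested by the non-colliding particles of Karlin and McGregor \cite{KM}; a maximum principle on the simplex also appears in \cite{LW}. Lemma \ref{gap} is in the spirit of the growth lemmas of Landis \cite{La}.

Section \ref{s2} collects standard tools. Theorems \ref{obs} and \ref{main} are proved in Section \ref{s3}, and Theorem \ref{sharp} in Section \ref{s4}. Section \ref{s5} treats equations of Burgers and Allen--Cahn type.

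\section{Preliminaries}\label{s2}
\subsection{Notation}
Put $a_0=\min a$, $a_1=\max a$ and $V=\{v\in H^1(0,1):v(1)=0\}$. The constants $C,C_i,c_i$ are positive and depend only on $a$ and $L$. A solution of \eqref{sys} on $[0,T]$ is a bounded function $y\in C([0,T];L^2(0,1))\cap L^2(0,T;V)$ with $y(0)=y_0$ and
\[
\frac d{dt}\int_0^1yv\,dx+\int_0^1\bigl(a\partial_xy-F(y)\bigr)v'\,dx=u(t)v(0)+\int_0^1g(x,y)v\,dx,\qquad\forall v\in V.
\]

\subsection{Well-posedness}
The linearized systems have the form
\begin{equation}\label{lin}
\partial_tz+\partial_x(bz)=\partial_x(a\partial_xz)+qz,\qquad (bz-a\partial_xz)(t,0)=j(t),\quad z(t,1)=0,\quad z(0)=z_0,
\end{equation}
in the same weak sense. If $\varphi$ solves \eqref{adj}, then
\begin{equation}\label{dual}
\int_0^1z(T)\varphi(T)\,dx=\int_0^1z_0\varphi(0)\,dx+\int_0^Tj(t)\varphi(t,0)\,dt.
\end{equation}
The next lemma is proved in the Appendix.

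\begin{lemma}\label{wp}
Assume (H) and let $T\le1$. For $y_0\in L^\infty(0,1)$ and $u\in L^\infty(0,T)$, the system \eqref{sys} has a unique solution, and
\begin{equation}\label{Linf}
\|y(t)\|_\infty\le C\bigl(\|y_0\|_\infty+\|u\|_{L^\infty(0,T)}\bigr),\qquad0\le t\le T.
\end{equation}
Any two solutions satisfy
\begin{equation}\label{L1}
\|y(t)-\hat y(t)\|_1\le e^{Lt}\bigl(\|y_0-\hat y(0)\|_1+\|u-\hat u\|_{L^1(0,t)}\bigr),
\end{equation}
and $y\le\hat y$ if $y_0\le\hat y(0)$ and $u\le\hat u$. The map $(y_0,u)\mapsto y$ is $C^1$ from $L^\infty\times L^\infty$ to the bounded continuous functions on $(0,T]\times[0,1]$. Its derivative in the direction $(z_0,j)$ solves \eqref{lin} with the admissible coefficients $b=F'(y)$, $q=\partial_sg(x,y)$.
\end{lemma}

\subsection{Maximum principle}
Let $R=[t_1,t_2]\times[0,1]$. We call $\{t=t_1\}$ its bottom and $\{t=t_2\}$ its top. Let $\mathcal L=\partial_t-a\partial_{xx}-\tilde b\partial_x-\tilde q$, where $\tilde b,\tilde q$ are bounded and $\tilde q\le0$.

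\begin{lemma}\label{mp}
Let $D$ be relatively open in $R$ and let $z\in C^{1,2}(R)$. Suppose that $\mathcal Lz\le0$ in $D$, that $\partial_xz\ge0$ on $D\cap\{x=0\}$, and that $z\le0$ on $\overline D\setminus D$, on $D\cap\{t=t_1\}$ and on $D\cap\{x=1\}$. Then $z\le0$ in $D$.
\end{lemma}
\begin{proof}
For $\lambda>\sup|\tilde b|$ and $\varepsilon>0$, the function $z_\varepsilon=z-\varepsilon e^{\lambda t}(2-x)$ satisfies $\mathcal Lz_\varepsilon<0$ in $D$ and $\partial_xz_\varepsilon>0$ on $D\cap\{x=0\}$. So it has no positive maximum on $\overline D$. Let $\varepsilon\to0$.
\end{proof}

We also use the crossing property of the plane: two paths in $R$ whose endpoints alternate along $\partial R$ must meet, and a path from $\{x=0\}$ to $\{x=1\}$ meets every path from the bottom to the top.

\section{Proof of Theorem \ref{main}}\label{s3}
We first prove Theorem \ref{obs}, then build the feedback, and finally estimate the closed loop.

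\subsection{Observability}
Approximate $b,q$ boundedly and almost everywhere by Lipschitz admissible coefficients, by mollifying both and then truncating $q$ from below. Approximate $\varphi(T)$ in $L^2$ by functions in $C_c^\infty(0,1)$. The solutions converge in $C([0,T];L^2)\cap L^2(0,T;V)$, so \eqref{obsineq} passes to the limit. We may therefore assume that $\varphi\in C^{1,2}([0,T]\times[0,1])$.

The function $p(t)=e^{-Lt}\varphi(T-t)$ satisfies $\mathcal Lp=0$ and $\partial_xp(t,0)=p(t,1)=0$, with $\tilde b=a'+b(T-t)$ and $\tilde q=q(T-t)-L$. For $\beta=L(2+\|a'\|_\infty)$ we have
\begin{equation}\label{coef}
\tilde b\ge-\beta,\qquad-\beta(1+\tilde b^+)\le\tilde q\le0.
\end{equation}
Define the \emph{alternation heights}
\[
\mu_k(t)=\max\Bigl\{\min_{1\le i\le k}\sigma(-1)^{i-1}p(t,x_i):\ \sigma=\pm1,\ 0\le x_1\le\dots\le x_k\le1\Bigr\}.
\]
They are continuous in $t$, and $\|p(t)\|_\infty=\mu_1(t)\ge\mu_2(t)\ge\dots\ge0$.

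\begin{lemma}\label{mono}
For $h>0$, every component of $R\cap\{p>h\}$ or of $R\cap\{p<-h\}$ meets the bottom of $R$. Each $\mu_k$ is nonincreasing.
\end{lemma}
\begin{proof}
On a component missing the bottom, Lemma \ref{mp} would give $\pm p-h\le0$, which is absurd. Now let $0<h<\mu_k(t_2)$, and choose $\sigma$ and $x_1<\dots<x_k$ with $\sigma(-1)^{i-1}p(t_2,x_i)>h$. Join each $(t_2,x_i)$ to the bottom by a path on which the same inequality holds. Consecutive paths are disjoint, so their endpoints on the bottom are in the same order. Hence $\mu_k(t_1)>h$.
\end{proof}

The next lemma replaces the decay of high modes.

\begin{lemma}\label{diss}
If $[t_1,t_1+\tau]\subset[0,T]$ and $N\ge C_1/\tau$, then
\[
\mu_N(t_1+\tau)\le e^{-c_1N^2\tau}\mu_1(t_1).
\]
\end{lemma}
\begin{proof}
Set $K=a_0N/(16a_1)$, and choose $C_1$ so that $K\ge\max\{1,8\beta/a_0,8/(a_0\tau)\}$. On the simplex $\Delta=\{0\le x_1\le\dots\le x_N\le1\}$ define
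\[
\Psi=e^{-K(x_1+\dots+x_N)}\prod_{i=1}^{N-1}\bigl(1+K(x_{i+1}-x_i)\bigr),\qquad\text{so that}\quad e^{-KN}\le\Psi\le1.
\]
Let $\gamma_i=(1+K(x_{i+1}-x_i))^{-1}$ for $1\le i<N$, and $\gamma_0=\gamma_N=0$. Differentiation gives
\[
\frac{\partial_i\Psi}\Psi=-K(1+\gamma_i-\gamma_{i-1})\in[-2K,0],\qquad
\frac{\partial_i^2\Psi}\Psi=K^2\bigl(-1+2(1-\gamma_{i-1})(1+\gamma_i)\bigr).
\]
Moreover $\sum_{i=1}^N(1-\gamma_{i-1})\le1+K\le2K$. Since $\partial_i\Psi\le0$, only the lower bound on $\tilde b$ is needed to obtain
\begin{equation}\label{Psi}
\sum_{i=1}^N\frac{a(x_i)\partial_i^2\Psi+\tilde b(t,x_i)\partial_i\Psi}\Psi\le K^2(-a_0N+8a_1K)+2\beta KN\le-\frac{a_0}4K^2N.
\end{equation}

Fix $\sigma=\pm1$ and $\nu<a_0K^2N/4$. Put $W=\prod_{i=1}^N(\sigma(-1)^{i-1}p(t,x_i))^+$. Suppose that $e^{\nu t}W/\Psi$ attains a positive maximum over $[t_1,t_1+\tau]\times\Delta$ at a time $t>t_1$. All factors are positive there, so $x_1<\dots<x_N<1$. Also $x_1>0$, because $\partial_1W=0$ and $\partial_1\Psi<0$ when $x_1=0$. At the maximum we therefore have $\partial_iW/W=\partial_i\Psi/\Psi$ and $\partial_i^2W/W\le\partial_i^2\Psi/\Psi$. The equation for $p$, the sign of $\tilde q$ and \eqref{Psi} give
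\[
0\le\nu+\partial_tW/W\le\nu-a_0K^2N/4<0,
\]
a contradiction. Thus $W(t_1+\tau,\cdot)\le e^{KN-\nu\tau}\mu_1(t_1)^N$. Taking $N$-th roots and letting $\nu$ increase to $a_0K^2N/4$, we get
\[
\mu_N(t_1+\tau)\le e^{K-a_0K^2\tau/4}\mu_1(t_1)\le e^{-a_0K^2\tau/8}\mu_1(t_1).\qedhere
\]
\end{proof}

We next exploit a gap between two consecutive heights. For $h>|p(t_2,0)|$, let $\Omega(h)$ be the component of $R\cap\{|p|<h\}$ that contains $(t_2,0)$. These sets increase with $h$.

\begin{lemma}\label{gap}
Let $w\in C^{1,2}(R)$ satisfy $\mathcal Lw\le0$, $\partial_xw(t,0)\ge0$, $w(t_1,\cdot)\le0$ and $w(t_2,0)>0$. Put $\omega(h)=\sup_{\Omega(h)}w$. Suppose that $|p(t_2,0)|<h<H$ and that, for some $k\ge1$, we have $\mu_k\ge H$ and $\mu_{k+1}\le h$ on $[t_1,t_2]$. Then
\[
\omega(h)\le\frac{2h}H\,\omega(H).
\]
\end{lemma}
\begin{proof}
\textbf{Step 1.} We fix a sign. For each $t\in[t_1,t_2]$ there are $\sigma$ and $x_1<\dots<x_k$ with $\sigma(-1)^{i-1}p(t,x_i)\ge H$. Since $\mu_{k+1}(t)\le h$, any such choice satisfies
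\begin{equation}\label{left}
\sigma p(t,\cdot)\ge-h\quad\text{on }[0,x_1].
\end{equation}
So the two signs cannot both occur at one time. The set of times at which a given sign occurs is closed. Hence $\sigma$ is constant, and we may assume $\sigma=1$.

\textbf{Step 2.} Fix $H'\in(h,H)$. We show that $p\ge-h$ and $x<1$ on $\Omega(H')$.

Let $m(t,x)=\min_{[0,x]}p(t,\cdot)$. At a point where $p(t,x)>H'$, we cannot have $-H<m(t,x)<-h$. Otherwise $p(t,x')<-h$ for some $x'<x$, and $x_2>x$ if $k\ge2$. The points $x',x,x_2,\dots,x_k$ would then give $\mu_{k+1}(t)>h$.

Take the point $x_1$ of Step 1 at time $t_2$, and let $\Gamma$ be the component of $R\cap\{p>H'\}$ containing $(t_2,x_1)$. By \eqref{left}, the continuity of $m$ and the preceding paragraph, $m\ge-h$ on $\Gamma$. By Lemma \ref{mono}, $\Gamma$ contains a path from the top to the bottom.

Given $(t,x)\in\Omega(H')$, join $(t_2,0)$ to it within $\Omega(H')$ and continue along $\{t\}\times[x,1]$. This path meets $\Gamma$, which is disjoint from $\Omega(H')$. Thus $(t,x'')\in\Gamma$ for some $x''>x$. It follows that $x<1$ and $p(t,x)\ge m(t,x'')\ge-h$.

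\textbf{Step 3.} By Step 2, $p=H'$ on the relative boundary of $\Omega(H')$. The function $v=\omega(H)(p+h)/H'$ satisfies $\mathcal Lv\ge0$ and $\partial_xv(t,0)=0$. It is nonnegative on $\Omega(H')$ and dominates $w$ on the relative boundary. Lemma \ref{mp} gives $w\le v$ on $\Omega(H')$. Restricting to $\Omega(h)$ yields $\omega(h)\le2h\,\omega(H)/H'$. Let $H'\to H$.
\end{proof}

The following estimate replaces the observability of low modes.

\begin{lemma}\label{low}
If $I=[t_0,t_0+\tau]\subset[0,T]$ and $N\ge2$, then
\[
\mu_1(t_0+\tau)\le e^{C_2N/\tau}\Bigl(\mu_N(t_0)+\int_I|p(t,0)|\,dt\Bigr).
\]
\end{lemma}
\begin{proof}
Take any $\varepsilon>\mu_N(t_0)+\frac4\tau\int_I|p(t,0)|\,dt$, and set
\[
\theta=\frac\tau{8N},\qquad\kappa=\beta+\frac{2}{a_0}\Bigl(\frac1\theta+\beta\Bigr),\qquad\Lambda=2\kappa+2N.
\]
Since $\Lambda\le CN/\tau$, it suffices to prove $\mu_1(t_0+\tau)\le e^\Lambda\varepsilon$. Assume the contrary.

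\textbf{Step 1.} We find a short window on which the heights move little. Put
\[
\ell_k=\min\{\Lambda,\ln^+(\mu_k/\varepsilon)\},\qquad\Sigma=\ell_1+\dots+\ell_N.
\]
These functions are nonincreasing. On $I$ we have $\ell_1=\Lambda$, $\ell_N=0$ and $0\le\Sigma\le N\Lambda$. Therefore
\[
\int_{t_0+\theta}^{t_0+\tau}\bigl(\Sigma(t-\theta)-\Sigma(t)\bigr)dt\le\theta N\Lambda=\frac{\tau\Lambda}8,
\]
so the integrand exceeds $\Lambda/2$ on a set of measure at most $\tau/4$. The set of $t\in I$ with $|p(t,0)|\ge\varepsilon$ also has measure at most $\tau/4$. Hence there is $[t_1,t_2]\subset I$ of length $\theta$ with
\[
|p(t_2,0)|<\varepsilon,\qquad\Sigma(t_1)-\Sigma(t_2)\le\Lambda/2.
\]

\textbf{Step 2.} We collect the gaps on this window. For $1\le k<N$ let $H_k=\varepsilon e^{\ell_k(t_2)}$ and $h_k=\varepsilon e^{\ell_{k+1}(t_1)}$. Let $G=\{k:H_k>h_k\}$. Then
\begin{equation}\label{sumgap}
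\sum_{k\in G}\ln\frac{H_k}{h_k}\ge\sum_{k=1}^{N-1}\ln\frac{H_k}{h_k}=\Sigma(t_2)-\Sigma(t_1)+\Lambda\ge\frac\Lambda2.
\end{equation}
If $k\in G$, then $\ell_k(t_2)>0$ and $\ell_{k+1}(t_1)<\Lambda$. So $\mu_k\ge H_k$ and $\mu_{k+1}\le h_k$ on $[t_1,t_2]$. Monotonicity also gives $H_i\le h_k$ whenever $i>k$.

\textbf{Step 3.} On $R=[t_1,t_2]\times[0,1]$ take
\[
w=e^{\kappa(x-3+2(t-t_1)/\theta)}-e^{-2\kappa}.
\]
Then $w\le1$, $w(t_1,\cdot)\le0$, $\partial_xw>0$ and $w(t_2,0)\ge e^{-\kappa}/2$. Since $\kappa\ge\beta\ge1$, the bounds \eqref{coef} give $-\tilde b\kappa-\tilde q\le2\beta\kappa$. Thus
\[
\mathcal Lw\le(w+e^{-2\kappa})\bigl(2\kappa/\theta-a_0\kappa^2+2\beta\kappa\bigr)+\tilde qe^{-2\kappa}\le0.
\]
Apply Lemma \ref{gap} to the disjoint intervals $(h_k,H_k)$, $k\in G$, one after another. As $\omega$ is nondecreasing and at most $1$, \eqref{sumgap} yields
\[
\tfrac12e^{-\kappa}\le\omega(\varepsilon)\le\prod_{k\in G}\frac{2h_k}{H_k}\le2^{N-1}e^{-\kappa-N}.
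\]
This is impossible because $2<e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{obs}]
Let $N_*$ be the least integer that is at least $\max\{2,\,4C_1/T,\,128C_2/(c_1T^2)\}$. Put $D=4C_2N_*/T$, so that $D\le C/T^3$. For $i\ge0$ set $\tau_i=2^{-i-2}T$, $N_i=4^iN_*$ and $m_i=\mu_1(2^{-i}T)$. Then
\[
N_i\ge C_1/\tau_i,\qquad C_2N_i/\tau_i=8^iD,\qquad c_1N_i^2\tau_i\ge8^{i+1}D.
\]
Use Lemma \ref{diss} on the first half of $I_i=[2^{-i-1}T,2^{-i}T]$ and Lemma \ref{low} on the second half. This gives
\[
e^{-8^iD}m_i\le\int_{I_i}|p(t,0)|\,dt+e^{-8^{i+1}D}m_{i+1}.
\]
The $m_i$ are bounded. Summing over $i$, we obtain $\|p(T)\|_\infty\le e^D\int_0^T|p(t,0)|\,dt$, which implies \eqref{obsineq}.
\end{proof}

\subsection{Control design}
Write $E_T=e^{C_0/T^3}$, and let $b,q$ be admissible and $z_0\in L^\infty(0,1)$. By Theorem \ref{obs}, the functional $\varphi(\cdot,0)\mapsto-\int_0^1z_0\varphi(0)\,dx$ is well defined on a subspace of $L^1(0,T)$, with norm at most $E_T\|z_0\|_1$. The Hahn--Banach theorem and \eqref{dual} give a control $j$ for \eqref{lin} with
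\begin{equation}\label{linnull}
z(T)=0,\qquad\|j\|_{L^\infty(0,T)}\le E_T\|z_0\|_1.
\end{equation}
Since $E_T$ is the same along all trajectories, these controls can be integrated along a segment of initial states. This is the continuation method (see, e.g., \cite{Ch}).

\begin{lemma}\label{approx}
Let $(\hat y,\hat u)$ be a trajectory, $T\le1$ and $\varepsilon>0$. There is a continuous map $\mathcal K^\varepsilon:L^\infty(0,1)\to L^\infty(0,T)$ such that the solution with $u=\hat u+\mathcal K^\varepsilon(y_0)$ satisfies
\[
\|u-\hat u\|_{L^\infty(0,T)}\le2E_T\|y_0-\hat y(0)\|_1,\qquad\|y(T)-\hat y(T)\|_1\le\varepsilon\|y_0-\hat y(0)\|_1.
\]
\end{lemma}
\begin{proof}
Let $S(y_0,u)=y(T)$. For $\xi=(s,z_0,v)$ in $\mathbb R\times(L^\infty(0,1)\setminus\{0\})\times L^\infty(0,T)$, let $\mathcal C(\xi)$ be the set of $j\in L^\infty(0,T)$ such that
\[
\|j\|_{L^\infty(0,T)}<2E_T\|z_0\|_1,\qquad\|DS(\hat y(0)+sz_0,\hat u+v)(z_0,j)\|_1<\varepsilon\|z_0\|_1.
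\]
This set is convex, and it is nonempty by \eqref{linnull}. Since $S$ is $C^1$, each of its elements belongs to $\mathcal C(\xi')$ for all $\xi'$ near $\xi$. A locally finite, locally Lipschitz partition of unity therefore gives a locally Lipschitz map $J$ with $J(\xi)\in\mathcal C(\xi)$.

Solve $v'(s)=J(s,z_0,v(s))$ with $v(0)=0$. The right-hand side has norm at most $2E_T\|z_0\|_1$. So the solution exists on $[0,1]$ and depends continuously on $z_0$. By the chain rule,
\[
\Bigl\|\frac d{ds}S(\hat y(0)+sz_0,\hat u+v(s))\Bigr\|_1\le\varepsilon\|z_0\|_1.
\]
Set $\mathcal K^\varepsilon(\hat y(0)+z_0)=v(1)$ and $\mathcal K^\varepsilon(\hat y(0))=0$. Both estimates follow by integration in $s$. The first one gives continuity at $\hat y(0)$.
\end{proof}

\subsection{Rapid stabilization}
\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1.} We construct $\mathcal K_0$. Split $[0,T)$ into consecutive intervals of lengths $T_k=2^{-k}T$, $k\ge1$. On the $k$-th interval, apply Lemma \ref{approx} to the current state with $\varepsilon=E_{T_k}/(2E_{T_{k+1}})$. Let $d_k$ be the $L^1$ distance between $y$ and $\hat y$ at the start of that interval. By induction,
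\[
E_{T_k}d_k\le2^{1-k}E_{T/2}\,d_1.
\]
Hence the $k$-th correction has norm at most $2^{2-k}E_{T/2}\,d_1$. It depends continuously on $y_0$ by Lemma \ref{wp}. Let $\mathcal K_0(y_0)$ be the concatenation of these corrections. It is a locally uniformly convergent series of continuous maps into $L^\infty(0,T)$, so it is continuous. Since $d_k\to0$, we have $y(T)=\hat y(T)$. By \eqref{L1},
\begin{equation}\label{period}
\sup_{0\le t\le T}\|y(t)-\hat y(t)\|_1+\|u-\hat u\|_{L^\infty(0,T)}\le e^{C_3/T^3}\|y_0-\hat y(0)\|_1.
\end{equation}

\textbf{Step 2.} Define $\mathcal K_n$ in the same way from the trajectory shifted by $nT$. Lemma \ref{wp}, applied period by period, gives a unique closed-loop solution. Since $\mathcal K_n(\hat y(nT))=0$, we have $(y,u)=(\hat y,\hat u)$ for $t\ge T$. For $t\le T$ we have $1\le e^{\delta T}e^{-\delta t}$, and $\delta T=T^{-3}=\delta^{3/4}$. So \eqref{period} implies \eqref{decay} and \eqref{exact}.

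For the zero trajectory take $\mathcal K_n=\mathcal K_0$. Then \eqref{Linf}, \eqref{period} and $\|y_0\|_1\le\|y_0\|_\infty$ give \eqref{sup}, after enlarging $C$.
\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{s4}
We build a trajectory along which the left half of the interval stores a small input and releases it at $N$ instants only. Up to a leak of size $e^{-cN/T}$, the right half then receives $N$ impulses. These cannot cancel $N+1$ modes, which decay by a factor no smaller than $e^{-CN^2T}$. The choice $N\sim T^{-2}$ gives the result.

Let $a\equiv1$, $g\equiv0$, $T\le1$ and $N\ge1$. Put $\tau=T/N$, $t_k=k\tau$ and $x_B=\frac12-\frac1B$.

\subsection{The reference trajectory}
\begin{lemma}\label{traj}
Let $0<\eta<\tau/6$. For every sufficiently large $B$ there are a smooth, bounded, nondecreasing $F$ with $F(0)=0$ and a smooth trajectory such that $b=F'(\hat y)$ satisfies, for $1\le k\le N$:
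\begin{itemize}
\item[(a)] $b=0$ on $[0,T]\times[\frac12,1]$ and $b=B$ on $[0,T]\times[\frac25,x_B]$;
\item[(b)] $b=B$ on $[t_k-\eta,t_k]\times[0,x_B]$;
\item[(c)] $b=0$ on $[t_{k-1}+2\eta,t_k-3\eta]\times[0,\frac14]$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Step 1.} We choose the flux. Let $s_0=1+1/B$, $s_1=1+3/B$ and $\theta=e^{-B/8}$. First take $F(s)=\min\{2,B(s-s_0)^+\}$. For small $|\sigma|$, define a steady state by
\[
Y_\sigma'=F(Y_\sigma)-2-\sigma,\qquad Y_\sigma(1)=0.
\]
It is decreasing in $x$ and nondecreasing in $\sigma$. If $|\sigma|\le B^2\theta$, it takes the value $s_0$ at $\xi_\sigma=1-s_0/(2+\sigma)=\frac12-\frac1{2B}+o(\frac1B)$. To the left of $\xi_\sigma$,
\[
Y_\sigma(x)=s_1+\frac\sigma B-\frac{2+\sigma}Be^{B(x-\xi_\sigma)}
\]
as long as this value is at most $s_1$. Beyond that point $Y_\sigma$ has slope $-\sigma$. Note that $e^{-B/6}=o(\theta)$ and $B^2\theta=o(e^{-B/10})$. Hence, for large $B$ and all $\sigma\in[\theta,B^2\theta]$,
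\begin{gather}
Y_{\pm\sigma}<s_0\ \text{on }[\tfrac12,1],\qquad Y_{\pm\sigma}>s_0\ \text{on }[0,x_B],\qquad Y_{\pm\sigma}<s_1\ \text{on }[\tfrac25,1],\label{Y1}\\
s_1-2\sigma/B<Y_{-\sigma}<s_1-\sigma/B\ \text{on }[0,\tfrac13],\qquad Y_\sigma(0)>s_1+\sigma/3.\label{Y2}
\end{gather}
Now smooth $F$ within distance $\rho<\theta$ of $s_0$ and $s_1$, keeping it nondecreasing. For fixed $B$ and small $\rho$, continuous dependence shows that the new steady states satisfy \eqref{Y2}, and satisfy \eqref{Y1} with a margin larger than $\rho$.

\textbf{Step 2.} We choose the trajectory. Let $W_l$ solve the heat equation on $(0,l)$ with zero initial datum, $W_l(t,0)=1$ and $W_l(t,l)=0$. It is positive inside, nonincreasing in $x$ and nondecreasing in $t$. Fix $A$, independent of $B$, such that
\[
A\min\{W_{1/3}(\eta,\tfrac14),\,W_1(\eta,\tfrac12)\}\ge3.
\]
Assume $B\ge A^{2N}$, and put $h_i=A^i\theta$ for $0\le i\le2N$.

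Let $\hat y$ start from $Y_{-Bh_0}$, with $\hat y(t,1)=0$ and with a smooth Dirichlet datum at $x=0$ chosen as follows. It equals $Y_{-Bh_0}(0)$ near $t=0$. It increases to $s_1+h_{2k-1}$ on $[t_{k-1},t_{k-1}+\eta]$ and decreases to $s_1-h_{2k}$ on $[t_k-3\eta,t_k-2\eta]$, for $1\le k\le N$. It is locally constant elsewhere. The solution is smooth, so it is a trajectory with $\hat u=(F(\hat y)-\partial_x\hat y)(\cdot,0)$.

\textbf{Step 3.} By \eqref{Y2} and comparison, $Y_{-Bh_{2N}}\le\hat y\le Y_{Bh_{2N}}$. With \eqref{Y1}, this proves (a), and it shows that $\hat y>s_0+\rho$ for $x\le x_B$.

For $t\le t_k-3\eta$, comparison gives $\hat y\ge Y_{-Bh_{2k-2}}$, which exceeds $s_1-2h_{2k-2}$ on $[0,\frac13]$. For $t\le t_k$ it gives $\hat y\le s_1+h_{2k-1}$. The function $\hat y$ solves $\partial_t\hat y-\partial_{xx}\hat y+b\,\partial_x\hat y=0$, and $W_l$ is a subsolution of this linear equation because $b\ge0$. Consequently,
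\begin{align*}
\hat y&\ge s_1-2h_{2k-2}+h_{2k-1}W_{1/3}(t-t_{k-1}-\eta,x)&&\text{on }[t_{k-1}+\eta,t_k-3\eta]\times[0,\tfrac13],\\
\hat y&\le s_1+h_{2k-1}-h_{2k}W_1(t-t_k+2\eta,x)&&\text{on }[t_k-2\eta,t_k]\times[0,1].
\end{align*}
By the choice of $A$, we get $\hat y\ge s_1+\theta$ on the set in (c) and $\hat y\le s_1-\theta$ on the set in (b). This proves (b) and (c).
\end{proof}

\subsection{The lower bound}
\begin{lemma}\label{bad}
Let $m=\sqrt{N+1}$. One can choose $\eta$ and $B$ in Lemma \ref{traj} so that \eqref{adj}, with $q=0$, has a solution satisfying
\[
|\varphi|\le m,\qquad\|\varphi(0)\|_\infty\ge\tfrac12e^{-9\pi^2N^2T},\qquad\int_0^T|\varphi(t,0)|\,dt\le3me^{-N/(64T)}.
\]
\end{lemma}
\begin{proof}
Let $\lambda_n=(2n+1)^2\pi^2$ and
\[
\psi(t,x)=\sum_{n=0}^N\alpha_ne^{-\lambda_n(T-t)}\cos\bigl((2n+1)\pi(x-\tfrac12)^+\bigr).
\]
Choose the $N+1$ coefficients so that $\sum\alpha_n^2=1$ and $\psi(t_k,\frac12)=0$ for $1\le k\le N$. Then $|\psi|\le m$ and $|\partial_t\psi|\le m':=\lambda_Nm$. Orthogonality on $(\frac12,1)$ gives $\sup_{[1/2,1]}|\psi(0,\cdot)|\ge2^{-1/2}e^{-\lambda_NT}$.

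Let $\varphi$ solve \eqref{adj} with $\varphi(T)=\psi(T)$, so that $|\varphi|\le m$. The comparisons below run backward in time, and $o(1)$ refers to $B\to\infty$ with $\eta$ fixed.

\textbf{Step 1.} We compare $\varphi$ and $\psi$ on the right. By (a), $b\,\partial_x\psi=0$. So $r=\varphi-\psi$ satisfies
\[
|\partial_tr+\partial_{xx}r+b\,\partial_xr|\le m'\mathbf 1_{\{x<1/2\}},\qquad|r|\le2m,\qquad r(T,\cdot)=0,\quad r(\cdot,1)=0.
\]
On $[\frac25,1]$ put $\Xi(x)=\int_x^1\zeta$, where
\[
\zeta(x)=4mBe^{-B(\min\{x,x_B\}-2/5)}+\frac{m'}B+m'\bigl(\min\{x,\tfrac12\}-x_B\bigr)^+.
\]
By (a) and $b\ge0$, we have $-\Xi''-b\,\Xi'=\zeta'+b\zeta\ge m'\mathbf 1_{\{x<1/2\}}$ almost everywhere. Also $\Xi(\frac25)\ge2m$ for large $B$. The weak maximum principle gives $|r|\le\Xi$. Hence $\varphi-\psi=o(1)$ uniformly on $[0,T]\times[x_B,1]$. Since $\lambda_N\le9\pi^2N^2$, the lower bound on $\|\varphi(0)\|_\infty$ follows. We also obtain
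\[
\omega:=\max_{1\le k\le N}\ \max_{t_k-3\eta\le t\le t_k}|\varphi(t,x_B)|\le3m'\eta+o(1).
\]

\textbf{Step 2.} We estimate $\varphi$ on the left. On the rectangle in (b), comparison gives
\[
|\varphi|\le\omega+me^{x_B-x-(B-1)(t_k-t)}.
\]
Thus $|\varphi(t_k-\eta,\cdot)|\le\omega':=\omega+2me^{-(B-1)\eta}$ on $[0,x_B]$. By the maximum principle on $[0,x_B]$, the same bound holds at time $t_k-3\eta$.

On the rectangle in (c), $\varphi$ solves the backward heat equation. With $\lambda=1/(8\tau)$, comparison gives
\[
|\varphi|\le\omega'+me^{\lambda^2(t_k-3\eta-t)}\frac{\cosh(\lambda x)}{\cosh(\lambda/4)}.
\]
At $x=0$ this is at most $\omega'+2me^{-1/(64\tau)}$. The remaining times have total length $5N\eta$, so
\[
\int_0^T|\varphi(t,0)|\,dt\le5N\eta m+3m'\eta+o(1)+2me^{-N/(64T)}.
\]
Choose first $\eta$ small and then $B$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $N=\lfloor(1152\pi^2T^2)^{-1}\rfloor$, which is at least $1$ for large $\delta$. Take $F$, $(\hat y,\hat u)$ and $\varphi$ from Lemmas \ref{traj} and \ref{bad}. Let $y_0=\hat y(0)+sz_0$ with $z_0\in L^\infty(0,1)$ and $s>0$. Either of \eqref{decay} and \eqref{exact} provides a control with
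\[
\|u-\hat u\|_{L^\infty(0,T)}\le Ms\|z_0\|_1,\qquad\|y(T)-\hat y(T)\|_1\le Me^{-1/T^3}s\|z_0\|_1.
\]
By Lemma \ref{wp}, $y(T)-\hat y(T)=z(T)+o(s)$, where $z$ solves \eqref{lin} with data $(sz_0,u-\hat u)$. Insert this in \eqref{dual}, divide by $s$, let $s\to0$, and take the supremum over $\|z_0\|_1=1$. We find
\[
\|\varphi(0)\|_\infty\le M\Bigl(\int_0^T|\varphi(t,0)|\,dt+me^{-1/T^3}\Bigr)\le4mMe^{-N/(64T)}.
\]
Our choice of $N$ gives $9\pi^2N^2T\le N/(128T)$. Hence $M\ge e^{N/(128T)}/(8\sqrt{N+1})$, which is at least $e^{c/T^3}$ for small $T$.
\end{proof}

\section{Application}\label{s5}
In this section $a\equiv1$.

\subsection{Burgers equations}
For $\nu\ge0$ and $\gamma\ge1$, the flux $F(s)=\nu|s|^{\gamma-1}s$ satisfies (H) with $g=0$ and $L=1$. Theorem \ref{main} and Remark \ref{dir} give the following.

\begin{corollary}
There is an absolute constant $C$ such that, for all $\nu\ge0$, $\gamma\ge1$, $T\in(0,1]$ and $y_0\in L^\infty(0,1)$, the system
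\[
\partial_ty+\nu\,\partial_x(|y|^{\gamma-1}y)=\partial_{xx}y,\qquad y(t,0)=v(t),\quad y(t,1)=0,\quad y(0)=y_0,
\]
can be steered to $y(T)=0$ with $\|v\|_{L^\infty(0,T)}\le e^{C/T^3}\|y_0\|_\infty$.
\end{corollary}

Robin \cite{R} proved small-time global null controllability of this equation for $\gamma>3/2$, using an interior control in addition to $v$.

The classical flux $s^2/2$ violates (H), in agreement with the obstruction in \cite{GI}. We still obtain a local result whose radius does not depend on the amplitude of the reference trajectory.

\begin{corollary}
Let $F(s)=s^2/2$, $g=0$ and $\delta\ge1$, and let $M=e^{C\delta^{3/4}}$ be the constant of Theorem \ref{main} for $L=1$. For every trajectory with $\hat y(0)\ge0$ and $\hat u\ge0$, there is a feedback \eqref{fb} such that \eqref{decay} and \eqref{exact} hold for all bounded $y_0\ge0$ with $\|y_0-\hat y(0)\|_1\le1/(2M)$.
\end{corollary}
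\begin{proof}
Replace $F$ on $(-\infty,-1]$ by its tangent line at $-1$. The new flux satisfies (H) with $L=1$. Its solution with data $(\hat y(0),\hat u)$ is nonnegative, so it equals $\hat y$ by uniqueness of bounded solutions. Apply Theorem \ref{main} to the new flux. By \eqref{decay}, $u\ge-\frac12$. The function $-\tan((1-x)/2)$ takes values in $(-1,0]$ and is a steady state with control $-\frac12$. By comparison $y>-1$, so $y$ solves the Burgers equation.
\end{proof}

\subsection{The convective Allen--Cahn equation}
\begin{corollary}
Let $\nu>0$, $\lambda\ge0$ and $\kappa\in\mathbb R$. The conclusions of Theorem \ref{main} hold for
\[
\partial_ty+\nu\,\partial_x(y^3)=\partial_{xx}y+\kappa y-\lambda y^3,
\]
with $C$ depending only on $L=\max\{1,|\kappa|,\lambda/\nu\}$.
\end{corollary}
\begin{proof}
We have $F'(s)=3\nu s^2\ge0$ and $-L(1+3\nu s^2)\le\kappa-3\lambda s^2\le L$, so (H) holds.
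\end{proof}

Here the origin may have any number of unstable modes. The equation without convection ($\nu=0$, $\lambda>0$) is not covered.

\appendix
\section{Appendix: Proof of Lemma \ref{wp}}
\textbf{Step 1.} Suppose first that $F'$ and $\partial_sg$ are bounded. Let $G(t,x,\xi)$ be the heat kernel of $\partial_x(a\partial_x)$ with the Neumann condition at $0$ and the Dirichlet condition at $1$. For $t\le1$, the classical Gaussian estimates (see \cite[Chapter IV]{LSU}) give $0\le G\le Ct^{-1/2}$ and $\int_0^1|\partial_\xi G|\,d\xi\le Ct^{-1/2}$; also $\int_0^1G\,d\xi\le1$. The system is equivalent to
\begin{align*}
y(t,x)={}&\int_0^1G(t,x,\xi)y_0(\xi)\,d\xi+\int_0^tG(t-s,x,0)u(s)\,ds\\
&+\int_0^t\!\!\int_0^1\bigl[\partial_\xi G(t-s,x,\xi)F(y(s,\xi))+G(t-s,x,\xi)g(\xi,y(s,\xi))\bigr]d\xi\,ds.
\end{align*}
Consider the bounded continuous functions on $(0,T]\times[0,1]$ with the norm $\sup e^{-\lambda t}|y|$. For large $\lambda$, the right-hand side is a contraction in $y$, and it is $C^1$ in $(y,y_0,u)$. This gives existence, and the implicit function theorem gives the statement on differentiability.

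\textbf{Step 2.} Test the difference of two equations with smooth approximations of $\mathbf 1_{\{y>\hat y\}}$. Since $\partial_sg\le L$, we obtain
\[
\frac d{dt}\|(y-\hat y)^+\|_1\le(u-\hat u)^++L\|(y-\hat y)^+\|_1.
\]
This proves \eqref{L1}, comparison and uniqueness. The argument applies to any two bounded solutions under (H).

\textbf{Step 3.} We prove \eqref{Linf} by the Moser--Alikakos iteration \cite{Al}. Let $r\ge2$ and $z=|y|^{r/2}$, and test the equation with $r|y|^{r-2}y$. Since $sF(s)\ge-Ls^2$, the convection term satisfies
\[
r(r-1)\int_0^1|y|^{r-2}F(y)\partial_xy\,dx=-r(r-1)\int_0^{y(t,0)}|s|^{r-2}F(s)\,ds\le(r-1)Lz(t,0)^2.
\]
We also have $r|u||y|^{r-1}\le|u|^r+(r-1)z^2$ and $sg(x,s)\le Ls^2$. As $z(t,1)=0$, we have $\|z\|_\infty^3\le4\|\partial_xz\|_2^2\|z\|_1$. Young's inequality now gives
\[
\frac d{dt}\|z\|_2^2+2a_0\|\partial_xz\|_2^2\le|u|^r+3Lr\|z\|_\infty^2\le|u|^r+a_0\|\partial_xz\|_2^2+Cr^3\|z\|_1^2.
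\]
Let $A_r=\max\{\|y_0\|_\infty,\|u\|_{L^\infty(0,T)},\sup_{t\le T}\|y(t)\|_r\}$. Integration in time yields $A_r\le(Cr^3)^{1/r}A_{r/2}$. Iterating over $r=2,4,8,\dots$ gives $A_\infty\le CA_1$. Finally, \eqref{L1} with the zero trajectory bounds $A_1$, and \eqref{Linf} follows.

\textbf{Step 4.} In the general case, replace $F$ and $g(x,\cdot)$ outside $[-\varrho,\varrho]$ by their tangent lines at $\pm\varrho$. This preserves (H) with the same $L$, so the constant in \eqref{Linf} does not depend on $\varrho$. On any bounded set of data, the modification is therefore inactive once $\varrho$ is large. \qed

\end{document}
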